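# Stability Limits of Dynamic Median Consensus under Round-Robin Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which gains keep the dynamic median consensus protocol of Vasiljević, Petrović, Arbanas and Bogdan stable. The protocol has a proportional gain $\beta$, an integral gain $\gamma$ and a forgetting factor $\kappa$. We consider lossless round-robin broadcasts on connected undirected graphs with at most $N$ agents, gains in the published range $0<\gamma<\beta<1/N^2$, and $0<\kappa\le1$. The protocol is stable for every graph and speaking order if $\beta\le c\kappa/N^2$ and $\gamma\le c\beta/(N\log\log N)$, where $c$ is an absolute constant. For large $N$, both conditions are necessary up to a constant factor. If either is exceeded by that factor, one constant outlier makes some network diverge exponentially. The double logarithm comes from a gradient inequality for graph Laplacians. The results concern agreement between agents, and not the accuracy of the agreed value.

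## I. Introduction

Underwater robots that share an acoustic channel have to speak one at a time. For such a swarm, the authors of [1] proposed a protocol for tracking the median of the robots' measurements, and deployed it on aMussel units. Each agent keeps a transmitted estimate $x_i$ and a private state $y_i$, which is a leaky integral of its disagreement with the messages it hears.

The convergence theorem in [1] requires $\gamma<\beta<1/n^2$ and $\kappa\gamma<1$ for $n$ agents. It also assumes that $y_i$ stays in a prescribed interval, which is a property of the trajectory and cannot be set by the designer. We therefore ask: *which gains keep the private state bounded, whatever the graph and the speaking order?*

Other median protocols use continuous-time sign coupling [2] or distributed optimization [3], and their analysis does not apply to this rule. The closest stability results concern proportional-integral and second-order consensus. On undirected graphs in continuous time, single integrators tolerate any integral gain [4]. Discrete-time schemes are analyzed for synchronous updates in [5] and for randomized updates in [6]. The authors of [7] show that fixed gains lose stability as a network grows, for second-order agents on certain directed graphs and for higher-order agents on graphs with vanishing algebraic connectivity. Here the agents have order two and the graph is undirected. The instability comes from the schedule, and we bound its onset from both sides.

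**The main contribution** is the worst-case stability region for $\kappa\le1$ within the gain range of [1], up to absolute constants and for large swarms. In particular, the largest safe integral gain for $N$ agents has order $\kappa/(N^3\log\log N)$.

The proof combines the standard harmonic description of periodic systems [8] with estimates on $\ell_1$ norms of gradients on graphs. Such norms are studied for electrical flows in [9]. The estimates below are related in spirit to bounds on the diameter in terms of minimum degree [10] and inverse degrees [11].

Section II reduces the protocol to one equation per agent. Section III states and proves the main theorem, Section IV discusses tuning and gives a 30-agent example, and Section V concludes.

## II. Preliminaries

### A. Problem description

A *network* is a connected simple undirected graph on $n\ge2$ agents, numbered in speaking order. We write $j\sim i$ for distinct neighbours, and $r_i$ for one plus the degree of $i$. The Laplacian is $(Lu)_i=\sum_{j\sim i}(u_i-u_j)$.

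In each *round*, agents $1,\dots,n$ transmit in turn, without loss. When $j$ transmits in step $k$, agent $j$ and its neighbours apply the rule of [1]:

$$
\begin{aligned}
x_i^{k+1}&=x_i^k+\beta(x_j^k-x_i^k)+y_i^k+\frac{\alpha}{r_i}\operatorname{sign}(z_i^k-x_i^k),\\
y_i^{k+1}&=y_i^k+\gamma(x_j^k-x_i^k-\kappa y_i^k).
\end{aligned}\tag{1}
$$

The other agents keep their states. Here $z_i^k$ is a measurement, and all four parameters are positive.

**Table I. Derived quantities**

| Symbol | Definition |
|---|---|
| $a$ | $\gamma\kappa$, the leak per update |
| $\bar\gamma$ | $\gamma+\beta a$ |
| $\bar\kappa$ | $a/\bar\gamma=\kappa/(1+\beta\kappa)$ |
| $\ell(n)$ | $\ln\ln(n+16)$ |
| $V^k$ | $\max_i x_i^k-\min_i x_i^k+\max_i\lvert y_i^k\rvert$ |

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The norm $\|\cdot\|$ is Euclidean, and products and quotients of vectors are entrywise.

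Let $M$ be the matrix of one round of (1) without the sign term. It fixes $(x,y)=(\mathbf1,0)$. The network is *stable* if $1$ is an algebraically simple eigenvalue of $M$ and all other eigenvalues lie in the open unit disc. It is *unstable* if some eigenvalue has modulus greater than one. These notions govern the nonlinear protocol as follows.

**Lemma 1.** *In a stable network, $\limsup_k V^k\le C'\alpha$ for all initial states and measurement signals, where $C'$ depends only on the network and on $\beta,\gamma,\kappa$.*

*In an unstable network, with the cyclic schedule started at a suitable agent, there are constant measurements, all zero but one, for which $V^{tn}$ grows exponentially in $t$ from $x^0=z$, $y^0=0$.*

*Proof.* The function $V$ is a norm on the state space modulo $(\mathbf1,0)$, and the sign terms add $O(\alpha)$ per round. In the stable case $M$ has spectral radius below one on this quotient, which gives the first claim.

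For the second claim, take a left eigenvector with eigenvalue $|\lambda|>1$. Pull it back through the steps to obtain functionals $(\pi^k,\eta^k)$ acting on $(x^k,y^k)$. When $i$ hears another agent,
$$\pi_i^k=(1-\beta)\pi_i^{k+1}-\gamma\eta_i^{k+1}.$$
If all $\pi^k$ vanished, then $\eta_i^{k+1}$ would vanish at these steps, and $\eta_i^k$ would be a multiple of $\eta_i^{k+1}$ at every step. The eigenvector would then be zero.

Hence some $\pi_i^k\ne0$. Start the schedule at that step and take $z_i$ large. The value of the functional after $t$ rounds satisfies $\psi_{t+1}=\lambda\psi_t+O(\alpha)$, so it grows like $|\lambda|^t$. Since $\lambda\neq1$, the functional annihilates $(\mathbf1,0)$ and is bounded by a multiple of $V$. ∎

### B. Communication scheme

In this subsection $\beta,\gamma,a$ are independent parameters with $0\le\gamma<\beta<1$ and $0<a<1$. The sign term is omitted from now on.

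Number the updates of agent $i$ by $l\in\mathbb Z$, with $l=0$ its own slot in round $0$. Let $U_i(l)$ be the value transmitted at update $l$. In this local time the agent is a time-invariant filter with input $U_i$ and output $x_i$. Its state matrix and transfer function are

$$
A=\begin{pmatrix}1-\beta&1\\-\gamma&1-a\end{pmatrix},\qquad
H(1+s)=\frac{\beta s+\bar\gamma}{s^2+(\beta+a)s+\bar\gamma}.
$$

The characteristic polynomial of $A$ is positive at $\pm1$, and $0<\det A<1$. Thus $A$ is Schur stable, and the impulse response $h(l)$, $l\ge1$, decays exponentially. The zero of $H$ lies inside the unit disc. Also $\sum_l h(l)=1$ and $\sum_l l\,h(l)=\bar\kappa$.

When $i$ speaks, let $j$ be the $m_{ij}$-th most recent neighbour it has heard. Put $\delta_{ij}=m_{ij}/r_i-\mathbf 1_{j>i}$. Then

$$
|\delta_{ij}|\le1,\qquad \sum_{j\sim i}\delta_{ij}=\frac12\sum_{j\sim i}\operatorname{sign}(i-j).\tag{2}
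$$

For $p\in\mathbb C$ and $r\ge2$, let $\zeta_q=e^{(p+2\pi\mathrm iq)/r}$ for $q$ modulo $r$, and let $s=\zeta_0-1$. Define

$$
Y=\frac{rs(s+a)}{\beta s+\bar\gamma},\qquad
B_m=\sum_{q\ne0}H(\zeta_q)e^{2\pi\mathrm iqm/r},\qquad
b_m=\Big(1+\frac Yr\Big)B_m .
$$

We write $Y_i$ and $b_{ij}$ for these values at $r=r_i$ and $m=m_{ij}$.

**Lemma 2.** *For $\operatorname{Re}p\ge0$, the number $e^p$ is an eigenvalue of $M$ if and only if some $u\ne0$ satisfies*

$$
Y_iu_i=\sum_{j\sim i}(1+b_{ij})\big(e^{p\delta_{ij}}u_j-u_i\big)\qquad\text{for all }i.\tag{3}
$$

*The solutions of (3) correspond linearly and bijectively to the vectors of the eigenspace.*

*Proof.* An eigenvector gives a two-sided trajectory in which $j$ transmits $e^{pt}u_j$ in round $t$. This trajectory is bounded in the past, so its states are determined by the messages through convolution. Conversely, such messages define a trajectory exactly when $u_i=\sum_l h(l)U_i(-l)$ for all $i$.

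The sequence $e^{-pl/r}U_i(l)$ has period $r=r_i$. Its discrete Fourier expansion, together with $1/H(\zeta_0)=1+Y/r$, gives

$$
(r+Y)\sum_{l\ge1}h(l)U_i(-l)=\sum_{m=0}^{r-1}(1+b_m)e^{pm/r}U_i(-m).\tag{4}
$$

Here $\sum_{m=0}^{r-1}b_m=0$ and $U_i(0)=u_i$. For $m=m_{ij}$ we have $e^{pm/r}U_i(-m)=e^{p\delta_{ij}}u_j$. The left side of (3) minus its right side therefore equals

$$
(r+Y)\Big(u_i-\sum_l h(l)U_i(-l)\Big),\tag{5}
$$

and $r+Y\ne0$. ∎

**Lemma 3.** *For $p=\mathrm i\omega$ with $\omega$ real,*

$$
\operatorname{Im}Y=r\sin\frac\omega r\cdot\frac{(\beta-\bar\gamma)|s|^2+\bar\gamma a}{\beta(\beta-\bar\gamma)|s|^2+\bar\gamma^2},\tag{6}
$$

*and the denominator equals $|\beta s+\bar\gamma|^2$. If $(\beta+a+\sqrt{\bar\gamma})r$ is below a small absolute constant, then for $1\le m<r$ the function $B_m$ is analytic on $|p|\le\pi$, is real at $p=0$, and satisfies*

$$
B_m=\beta\Big(\frac{r+1}2-m\Big)+O\big(\beta r|p|+(\bar\gamma+\beta^2)r^2\big).\tag{7}
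$$

*Proof.* Formula (6) follows from $\operatorname{Re}s=-|s|^2/2$ and $\operatorname{Im}s=\sin(\omega/r)$.

For (7), choose representatives $0<|q|\le r/2$ and put $s_q=\zeta_q-1$. Then $|s_q|\asymp|q|/r$, and

$$
H(\zeta_q)-\frac\beta{s_q}=\frac{(\gamma-\beta^2)s_q-\beta\bar\gamma}{s_q\big(s_q^2+(\beta+a)s_q+\bar\gamma\big)}=O\Big(\frac{(\bar\gamma+\beta^2)r^2}{q^2}\Big).
$$

Replacing $p$ by $0$ changes $1/s_q$ by $O(r|p|/q^2)$. Now sum over $q$ and use
$$\sum_{\zeta^r=1,\ \zeta\ne1}\frac{\zeta^m}{\zeta-1}=\frac{r+1}2-m.$$
Conjugate symmetry shows that $B_m(0)$ is real. ∎

## III. Stability of Dynamic Median Consensus

**Theorem 1.** *There are absolute constants $c,C,N_0>0$ with the following property. Let $N\ge2$, $0<\gamma<\beta<1/N^2$ and $0<\kappa\le1$.*

*(i) If $\beta N^2\le c\kappa$ and $\gamma N\ell(N)\le c\beta$, every network with at most $N$ agents is stable.*

*(ii) If $N\ge N_0$, and either $\beta N^2\ge C\kappa$ or $\gamma N\ell(N)\ge C\beta$, some network with at most $N$ agents is unstable.*

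In (3), the imaginary part of $Y_i$ acts as damping, while $b_{ij}$ and $\delta_{ij}$ describe the schedule. To compare them, we first bound gradients on arbitrary graphs.

### A. Gradient inequalities

**Lemma 4.** *On any simple graph with $n$ vertices, let $u\in\mathbb C^n$ and $g_i=\sum_{j\sim i}|u_i-u_j|$. Then*

$$\sum_i r_ig_i\lesssim n\|Lu\|_1,\tag{8}$$

$$\sum_i r_i|u_i|g_i\lesssim n\sum_i|u_i||(Lu)_i|,\tag{9}$$

$$\sum_i|u_i|g_i\lesssim\ell(n)\Big(\sum_i|u_i||(Lu)_i|+\sqrt n\,\|u/r\|\,\|Lu\|_1\Big).\tag{10}$$

*Proof.* It suffices to treat real $u$. For complex $u$, apply the real case to $\operatorname{Re}(e^{\mathrm i\phi}u)$ and average over $\phi$. This works because the mean of $|\operatorname{Re}(e^{\mathrm i\phi}v)||\operatorname{Re}(e^{\mathrm i\phi}w)|$ is $\gtrsim|v||w|$.

Rank the vertices by increasing $u_i$, breaking ties arbitrarily, and let $R_i\in\{1,\dots,n\}$ be the rank of $i$.

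*Inequality (8).* Summing over edges,
$$\sum_{\{i,j\}}|u_i-u_j||R_i-R_j|=\langle R,Lu\rangle\le n\|Lu\|_1.$$
Let $i$ have $d_i^+$ neighbours of higher rank, contributing $g_i^+$ to $g_i$. Their rank gaps are at least $1,2,\dots,d_i^+$, and their value gaps increase in the same order. By Chebyshev's sum inequality these edges contribute at least $d_i^+g_i^+/2$. Treating lower neighbours alike gives
$$\sum_i(d_i^+g_i^++d_i^-g_i^-)\le4n\|Lu\|_1.$$
Since $g_i=2\min(g_i^+,g_i^-)+|(Lu)_i|$, inequality (8) follows.

*Inequality (9).* Put $F(t)=\sum_{u_i>t}|(Lu)_i|$. The entries of $L(u-t)_+$ sum to zero, and the $i$-th entry is at most $\mathbf1_{u_i>t}(Lu)_i$. Hence

$$\|L(u-t)_+\|_1\le2F(t).\tag{11}$$

Apply (8) to $(u-t)_+$ and $(-u-t)_+$, add, and integrate over $t>0$. The right side is $\lesssim n\sum_i|u_i||(Lu)_i|$. On the left, each edge difference integrates to
$$\tfrac12\big|u_i|u_i|-u_j|u_j|\big|\ge\tfrac14|u_i||u_i-u_j|.$$

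*Inequality (10).* Call a vertex set $S$ *thin* if $|S|\sum_{i\in S}r_i^{-2}\le1/100$. For thin $S$, we first construct a function $\tau$ with

$$0\le\tau\lesssim\ell(n),\qquad (L\tau)_i\ge r_i/2\quad(i\in S).\tag{12}$$

List $S$ by increasing degree. Its $k$-th vertex has $r\ge10\sqrt{k|S|}$. For $t\ge0$, let $e_t=2^{1-2^t}$, and let $S_t$ consist of the first $\lfloor e_t|S|\rfloor$ vertices. Only $O(\ell(n))$ of these sets are nonempty. Put $\tau=\sum_t\mathbf1_{S_t}$.

Since $e_{t+1}=e_t^2/2$, a vertex $i\in S_t\setminus S_{t+1}$ has $r_i\ge7e_t|S|$. For every $j$, it satisfies $\tau_i-\tau_j\ge1-\sum_{t'\ge t}\mathbf1_{S_{t'}}(j)$. Summing over $i$ and its neighbours gives
$$(L\tau)_i\ge r_i-2e_t|S|\ge r_i/2,$$
which proves (12).

Now fix a shell $W_k=\{i:2^k<u_i\le2^{k+1}\}$, $k\in\mathbb Z$, and put $F_k=F(2^k)$. Consider an upper set in the ranking that is contained in $\{u>2^k\}$. The differences $|u_i-u_j|$ on the edges leaving it add up to the sum of $Lu$ over the set, so their total is at most $F_k$.

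Let $S\subseteq W_k$ be consecutive in rank, and either thin or a singleton. We claim that

$$\sum_{i\in S}g_i\lesssim\ell(n)F_k.\tag{13}$$

Edges leaving $S$ contribute at most $2F_k$, which settles the singleton case. For thin $S$, let $t_0$ and $t_2$ be the least and greatest values of $u$ on $S$, with midpoint $t_1$. The tent function
$$v=(u-t_0)_+-2(u-t_1)_++(u-t_2)_+$$
is nonnegative and vanishes outside $S$. By (11) and (12),
$$\tfrac12\sum_{i\in S}r_iv_i\le\langle L\tau,v\rangle=\langle\tau,Lv\rangle\lesssim\ell(n)F_k.$$
Edges crossing the level $t_1$ have total difference at most $F_k$. Every other edge inside $S$ has $|u_i-u_j|=|v_i-v_j|\le v_i+v_j$. This proves (13).

It remains to partition a nonempty shell. Put $Q_k=\sum_{i\in W_k}r_i^{-2}$, and give vertex $i$ the weight $1/|W_k|+r_i^{-2}/Q_k$. The total weight is $2$, and any set of weight at most $1/(10\sqrt{|W_k|Q_k})$ is thin. Going up in rank, alternately remove a maximal run of at most this weight, possibly empty, and a singleton. Each such pair exceeds the threshold, so there are $O(1+\sqrt{|W_k|Q_k})$ pieces. By (13),
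$$\sum_{u_i>0}u_ig_i\lesssim\ell(n)\sum_k2^k\big(1+\sqrt{|W_k|Q_k}\big)F_k.$$
We have $\sum_k2^kF_k\le2\sum_i|u_i||(Lu)_i|$ and $F_k\le\|Lu\|_1$. Cauchy–Schwarz gives $\sum_k2^k\sqrt{|W_k|Q_k}\le\sqrt n\,\|u/r\|$. Repeating the argument for $-u$ proves (10). ∎

### B. Proof of Theorem 1(i)

Let $\varepsilon$ be a small absolute constant. We prove stability for all $\beta,a>0$ and $\gamma\ge0$ satisfying

$$
\beta n^2\le\varepsilon^2\min(1,\bar\kappa),\qquad n\ell(n)\bar\gamma\le\varepsilon\beta.\tag{14}
$$

The hypotheses of (i) imply (14) when $c=\varepsilon^2/2$. Note that $\bar\kappa\le1/\beta$ and $a\le\bar\gamma/\beta\le\varepsilon/n$. Thus Lemma 3 applies and gives $|B_m|\lesssim\beta r$.

**Step 1: the only eigenvalue on the unit circle is $1$.** Suppose that $u\ne0$ solves (3) with $p=\mathrm i\omega$, $0<\omega\le\pi$. Negative $\omega$ is covered by conjugation. Define

$$
\rho=\frac{\beta\omega}{\bar\gamma},\qquad \chi_i=\min\Big(1,\frac\rho{r_i}\Big),\qquad D=\bar\kappa\|u\|^2+\frac{\|\chi u\|^2}{\beta}.
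$$

The last fraction in (6) is a convex combination of $\bar\kappa$ and $1/\beta$, in which $1/\beta$ has weight $\asymp\chi_i^2$. Also $|\beta s+\bar\gamma|\asymp\beta|s|+\bar\gamma$. Therefore

$$
\operatorname{Im}Y_i\gtrsim\omega\Big(\bar\kappa+\frac{\chi_i^2}\beta\Big),\quad
|Y_i|\lesssim\omega\Big(\bar\kappa+\frac{\chi_i}\beta\Big),\quad
|b_{ij}|\lesssim\beta r_i+\omega,\quad \omega\lesssim\chi_i.\tag{15}
$$

Rewrite (3) as

$$
(Lu)_i+Y_iu_i=\sum_{j\sim i}(1+b_{ij})(e^{p\delta_{ij}}-1)u_j+\sum_{j\sim i}b_{ij}(u_j-u_i).\tag{16}
$$

Put $X_0=\sum_i|u_i|g_i$ and $X_1=\sum_ir_i|u_i|g_i$. Writing $\bar u_iu_j=\bar u_i(u_j-u_i)+|u_i|^2$ and using (2), we get
$$\Big|\sum_i\sum_{j\sim i}\delta_{ij}\bar u_iu_j\Big|\le\tfrac32X_0.$$
Multiply (16) by $\bar u_i$, sum, and take imaginary parts. The Laplacian term is real, and the coefficient in the first sum is $\mathrm i\omega\delta_{ij}+O(\omega^2+\omega\beta n)$. Hence

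$$
D\lesssim X_0+\frac\beta\omega X_1+(\omega+\beta n)\,n\|u\|^2.\tag{17}
$$

We show that each term on the right is $\lesssim\varepsilon D$. For the last term, (14) and (15) give
$$\omega n\|u\|^2\lesssim n\|\chi u\|\|u\|\le n\sqrt{\beta/\bar\kappa}\,D\le\varepsilon D,\qquad \beta n^2\|u\|^2\le\varepsilon^2D.$$

Next, (16) gives $|(Lu)_i|\lesssim\beta r_ig_i+\omega f_i$, where
$$f_i=\Big(\bar\kappa+\frac{\chi_i}\beta\Big)|u_i|+\sum_{j\sim i}(|u_i|+|u_j|).$$
Since $\bar\kappa+n\lesssim\sqrt{\bar\kappa/\beta}$, we have $\|f\|\lesssim\sqrt{D/\beta}$. As $\beta n$ is small, (8) and (9) allow the terms $\beta r_ig_i$ to be absorbed:

$$
\|Lu\|_1\lesssim\omega\sqrt{nD/\beta},\qquad
\sum_i|u_i||(Lu)_i|\lesssim\omega\|u\|\sqrt{D/\beta}.\tag{18}
$$

By (9) and (18), $\beta X_1/\omega\lesssim n\sqrt{\beta/\bar\kappa}\,D\le\varepsilon D$.

It remains to bound $X_0$. If $\rho>n$, then $\chi=\mathbf1$ and $X_0\le2n\|u\|^2\le2n\beta D$.

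If $\rho\le n$, add $\lfloor\rho\rfloor$ auxiliary vertices with value $0$, each joined to every $i$ with $r_i<\rho$. This does not decrease $X_0$. In the enlarged graph, which has at most $2n$ vertices:

- the norm $\|u/r\|$ is at most $\|\chi u\|/\rho$;
- the norm $\|Lu\|_1$ has grown by at most $2\rho\sqrt n\,\|\chi u\|$;
- the sum $\sum_i|u_i||(Lu)_i|$ has grown by at most $n\|\chi u\|^2$.

Moreover, $\chi_i\ge\rho/n$ gives $\omega\|u\|\le(n\bar\gamma/\beta)\|\chi u\|$. Apply (10) to the enlarged graph, and use (18) and $\|\chi u\|\le\sqrt{\beta D}$. The result is

$$
X_0\lesssim\ell(n)\Big(\frac{n\bar\gamma}\beta+n\beta\Big)D\lesssim\varepsilon D.\tag{19}
$$

Thus $D\lesssim\varepsilon D$, which is impossible for small $\varepsilon$.

**Step 2: the eigenvalue $1$ is simple.** At $p=0$ we have $Y_i=0$, and the $b_{ij}=O(\beta r_i)$ are real and small. Equation (3) becomes $L_bu=0$, where
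$$(L_bu)_i=\sum_{j\sim i}(1+b_{ij})(u_i-u_j).$$
This is the Laplacian of a strongly connected digraph with positive weights. Its kernel consists of the constants, and it has a positive left null vector $w$, which we normalize by $\sum_iw_i=n$.

Given vertices $i,j$, choose $u$ with $Lu=\mathbf1_{\{i\}}-\mathbf1_{\{j\}}$. Then $w^TL_bu=0$ and (8) give $|w_i-w_j|\lesssim\beta n\max w$. Hence $w_i=1+O(\beta n)$ for all $i$.

A Jordan chain at $1$ would give a trajectory with $x^{k+n}=x^k+\mathbf1$ and periodic $y$. Let $u$ be its messages in round $0$. The convolution formula still holds, because the trajectory grows only linearly. Apply (4) with $p=0$ to the periodic sequence $U_i(l)-l/r_i$, and use $\sum_l l\,h(l)=\bar\kappa$. This yields
$$\bar\kappa=-(L_bu)_i+\sum_{j\sim i}(1+b_{ij})\delta_{ij}.$$
Multiply by $w_i$ and sum. By (2), the $\delta_{ij}$ sum to zero over all ordered pairs of neighbours. We obtain $n\bar\kappa=O(\beta n^3)$, which contradicts (14).

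**Step 3: continuation.** Keep $\beta$ and $a$ fixed and decrease $\gamma$ to $0$. Then $\bar\gamma$ decreases and $\bar\kappa$ increases, so (14) remains true.

At $\gamma=0$ the matrix $M$ is block triangular. Its $y$-block is $\operatorname{diag}((1-a)^{r_i})$. Its $x$-block is stochastic and irreducible with positive diagonal, so the network is stable by the Perron–Frobenius theorem. By Steps 1 and 2, no root of $\det(\lambda I-M)/(\lambda-1)$ meets the unit circle along the way. The original network is therefore stable. ∎

### C. Proof of Theorem 1(ii)

Let $C_1\ge1$ be a large absolute constant, chosen in Step 3 below. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in the gains.

#### Case 1: $\gamma N\ell(N)\ge C_1\beta$

We may assume that $\gamma\le2/N^3$. To see this, replace $N$ by
$$N'=\min\big(N,\ \max(\lceil\beta/\gamma\rceil,\lfloor\sqrt N\rfloor)\big).$$
Then $\gamma N'^3\le2$. If $N'<N$, we also have $\gamma N'\ge\beta$, and $\ell(N')\ge C_1$ for large $N$. So the hypothesis of this case is preserved.

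Put $\Lambda=\beta/(\gamma N)\le\ell(N)/C_1$. The implied constants below do not depend on $C_1$.

**Step 1: an hourglass network.** Let $K$ be the largest integer with $4^{3^{K-1}}\le\sqrt N$, so that $K\asymp\ell(N)$. Put
$$n_t=\big\lfloor N\,4^{-3^{K-t}}\big\rfloor,\qquad 1\le t\le K.$$
Arrange independent sets in a row $K',\dots,1',1,\dots,K$, where layers $t$ and $t'$ have $n_t$ agents each. Join consecutive layers completely. The layers speak in the order $1,\dots,K,1',\dots,K'$. There are fewer than $N$ agents.

Set $n_0=n_1$, $n_{K+1}=0$ and $r_t=1+n_{t-1}+n_{t+1}$. Then $r_t\ge n_1\gtrsim\sqrt N$. Since $n_t/N\asymp(n_{t+1}/N)^3$ for $1\le t<K$,

$$
M_0:=\sum_{t=1}^K\frac{n_t}{r_t}\asymp\frac{n_K}{r_K}\asymp1,\qquad
\sum_{t=1}^K\frac{n_t}{r_t^2}\lesssim\frac1N,\qquad
\sum_{t=1}^{K-1}\frac{n_1^2}{n_tn_{t+1}}=o(1).\tag{20}
$$

We look for a mode in which the two halves oscillate against each other. Each layer will add half a round of lag between the narrow neck and the wide ends.

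Take $u=e^{pt/2}v_t$ on layer $t$ and $u=-e^{p(t+1)/2}v_t$ on layer $t'$, and put $v_0=-v_1$. An agent in either layer has heard its $n_{t-1}$ inner neighbours most recently. With $\theta_m=m/r_t-\frac12$, equation (3) reduces exactly to

$$
\widetilde Y_tv_t=n_{t-1}E_t^-(v_{t-1}-v_t)+n_{t+1}E_t^+(v_{t+1}-v_t),\qquad1\le t\le K.\tag{21}
$$

Here $E_t^-$ and $E_t^+$ are the means of $(1+b_m)e^{p\theta_m}$ over $1\le m\le n_{t-1}$ and over $n_{t-1}<m<r_t$, respectively. The last term of (21) is absent for $t=K$, and
$$\widetilde Y_t=Y_t-\sum_{m=1}^{r_t-1}(1+b_m)(e^{p\theta_m}-1).$$

Define $w_1=1/E_1^-$ and $w_{t+1}=w_tE_t^+/E_{t+1}^-$, and let
$$\nu_t=-\frac{n_t\widetilde Y_t}{2n_1^2},\qquad \mu_t=w_t\nu_t,\qquad \sigma_t=\frac{2n_1^2}{w_tE_t^+n_tn_{t+1}}\quad(t<K).$$
Multiplying (21) by $w_tn_t/(2n_1^2)$ and taking tail sums gives the equivalent system

$$
v_{t+1}-v_t=\sigma_t\sum_{j>t}\mu_jv_j\quad(1\le t<K),\qquad
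\Phi:=v_1-\sum_{t=1}^K\mu_tv_t=0.\tag{22}
$$

We set $v_K=1$ and define the other $v_t$ by the recursion in (22). It remains to find a zero of $\Phi$ with $\operatorname{Re}p>0$.

**Step 2: location of a zero.** Write $p=\mathrm i\omega_0\xi$, where
$$\omega_0=n_1\sqrt{2\bar\gamma/M_0}\lesssim n_1N^{-3/2},\qquad|\xi-1|\le\tfrac12.$$
In every layer,
$$\frac{\beta|s|}{\bar\gamma}\lesssim\Lambda N\sqrt\gamma=o(1),\qquad\frac a{|s|}\lesssim\frac{N\sqrt\gamma}{n_1}=o(1).$$
Hence $Y_t=(1+o(1))\,p^2/(\bar\gamma r_t)$ and $Y_t/r_t=O(1)$. By (7), $B_m$ and $b_m$ are $O(1/N)$. It follows that $E_t^\pm=1+O(N^{-1/2})$ and $w_t=1+o(1)$. Since $\sum_m\theta_m=0$,

$$
\sum_tn_t|\widetilde Y_t-Y_t|\lesssim N\omega_0+N^2\omega_0^2\lesssim n_1^2\omega_0.\tag{23}
$$

Together with (20), these estimates give

$$
\sum_t\Big|\nu_t-\xi^2\frac{n_t}{M_0r_t}\Big|=o(1),\qquad\sum_t|\sigma_t|=o(1).\tag{24}
$$

The recursion now yields $v_t=1+o(1)$. Thus $\Phi$ is analytic on the disc, and $\Phi(\xi)=1-\xi^2+o(1)$ uniformly. By Rouché's theorem it has a zero $\xi_*=1+o(1)$.

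**Step 3: the sign of $\operatorname{Im}\Phi$.** Let $\xi$ be real and put $\omega=\omega_0\xi$. Formula (6) gives
$$|\operatorname{Im}Y_t|\lesssim\omega\big(1+\Lambda Nn_1^2/r_t^2\big).$$
By (20) and (23),

$$\sum_t|\operatorname{Im}\nu_t|\lesssim(1+\Lambda)\omega.\tag{25}$$

Cauchy's estimate gives $|\operatorname{Im}B_m|\lesssim\omega/N$, so
$$|\operatorname{Im}b_m|\lesssim\frac\omega N+\frac{|\operatorname{Im}Y_t|}{Nr_t}=o(\omega).$$
Averaging $\theta_m$ over the two ranges of $m$, we obtain
$$\arg E_t^-=-\frac{n_{t+1}}{2r_t}\,\omega+o(\omega),\qquad \arg E_t^+=\frac{n_{t-1}}{2r_t}\,\omega+o(\omega).$$
Thus $\arg(E_t^+/E_t^-)=\omega/2+o(\omega)$, and $\operatorname{Im}w_t=t\omega/2+o(K\omega)$. By (24) and (25),
$$\operatorname{Im}\sum_t\mu_t=\frac{\omega\xi^2}{2M_0}\sum_t\frac{t\,n_t}{r_t}+O(\Lambda\omega)+o(K\omega).$$
The term $t=K$ alone is $\gtrsim K\omega$. Since $\Lambda\lesssim K/C_1$, we can fix $C_1$ so that $\operatorname{Im}\sum_t\mu_t\gtrsim K\omega$ for large $N$.

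The same estimates give $\sum_t|\operatorname{Im}\mu_t|\lesssim K\omega$ and $\sum_t|\operatorname{Im}\sigma_t|=o(K\omega)$. Taking imaginary parts in the recursion,
$$\max_t|\operatorname{Im}v_t|\le o(K\omega)+o(1)\max_t|\operatorname{Im}v_t|.$$
Therefore $\operatorname{Im}\Phi=-\operatorname{Im}\sum_t\mu_t+o(K\omega)<0$ for all real $\xi$ in the disc.

**Step 4: the zero is unstable.** By the intermediate value theorem, $\operatorname{Re}\Phi(\xi_0)=0$ for some real $\xi_0=1+o(1)$. By Cauchy's estimate, $\Phi'=-2+o(1)$ on the segment from $\xi_0$ to $\xi_*$. Hence
$$\xi_*-\xi_0=\frac{\mathrm i\operatorname{Im}\Phi(\xi_0)}{2+o(1)},$$
so $\operatorname{Im}\xi_*<0$. Then $\operatorname{Re}p=-\omega_0\operatorname{Im}\xi_*>0$, and the network is unstable by Lemma 2.

#### Case 2: $\gamma N\ell(N)<C_1\beta$ and $\beta N^2\ge200\kappa$

Place $N$ agents on a ring in speaking order. Join each to the $d=\lfloor N/4\rfloor$ nearest agents on either side, so that $r=2d+1$. For $u_i=e^{pi/N}$, all equations (3) become
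$$\Psi(p):=Y-\sum_{m=1}^{r-1}(1+b_m)(e^{p\epsilon_m}-1)=0,$$
where $\epsilon_m=-\epsilon_{r-m}=m(1/r-1/N)$ for $1\le m\le d$.

We have $\Psi(0)=0$ and $\Psi'(0)=\bar\kappa-\sum_mB_m(0)\epsilon_m$. By (7),
$$\Psi'(0)=\bar\kappa-\beta\Big(1-\frac rN\Big)\frac{d(d+1)}6+O\big((\bar\gamma+\beta^2)N^3\big)=\bar\kappa-\frac{1+o(1)}{192}\,\beta N^2.$$
This is negative for large $N$.

For real $p>0$, expression (5) shows that $\Psi(p)$ is a positive multiple of $1-\sum_lh(l)U_i(-l)/u_i$. Every earlier message satisfies $0<U_i(-l)/u_i\le e^{-p/N}$, and $h$ is absolutely summable. Thus $\Psi(p)>0$ for large $p$. So $\Psi$ has a positive zero, and the network is unstable.

The two cases prove (ii) with $C=\max(C_1,200)$. ∎

## IV. Analysis of Tuning Parameters

Theorem 1 and its proof have the following consequences in the stated gain range.

- **Forgetting factor.** For large $N$, stability on all networks requires $\kappa\gtrsim\beta N^2$. The gain conditions of [1] contain no lower bound on $\kappa$.
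- **Integral gain.** For large $N$ and the best choice of $\beta$, the largest $\gamma$ that is safe on all networks has order $\kappa/(N^3\log\log N)$.
- **Regular graphs.** Here part (i) holds without the factor $\ell(N)$. If $\rho\ge r$, then $\chi=\mathbf1$ as before. Otherwise (9) and (18) give $X_0=X_1/r\lesssim(n\bar\gamma/\beta)D$, which replaces (19).
- **Complete graphs.** All agents receive the same input, so their differences evolve by $A$. Synchronized states evolve with eigenvalues $1$ and $1-a$. These networks, assumed in the experiments of [1], are stable throughout the range.

The constants in Theorem 1 have not been optimized, and the proof needs a very large $N_0$. Instability nevertheless occurs at moderate sizes. The 31-agent simulations in [1] use $\beta=2\gamma$ and $\kappa=0.1$. With these proportions, making the gains small does not ensure stability.

**Proposition 1.** *Let $\beta=2\gamma$ and $\kappa=0.1$. The 30-agent hourglass with $K=2$, $n_1=7$ and $n_2=8$ is unstable for all sufficiently small $\gamma>0$.*

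*Proof.* Equation (21) holds for any layer sizes. Here $r_1=16$ and $r_2=8$, and it reads
$$7\widetilde Y_1v_1+98E_1^-v_1+56E_1^+(v_1-v_2)=0,\qquad 8\widetilde Y_2v_2+56E_2^-(v_2-v_1)=0.$$
Put $p=\sqrt\gamma\,q$. The coefficients are analytic in $(\sqrt\gamma,q)$. Up to errors $O(\gamma)$,
$$\widetilde Y_t=\frac{q^2}{r_t}+\sqrt\gamma\,q\Big(\kappa-\frac{q^2}{r_t^2}\Big),\qquad E_1^-=1-\frac{\sqrt\gamma\,q}4,\qquad E_1^+=1+\frac{7\sqrt\gamma\,q}{32},\qquad E_2^-=1.$$

At $\gamma=0$ the system is symmetric. Its determinant has a simple zero $q=\mathrm i\sqrt\mu$ with null vector $(v,1)$, where
$$7v^2+37v-16=0,\qquad0.40<v<0.41,\qquad\mu=56(1-v)<33.6.$$
By the implicit function theorem, this zero continues as $q=\mathrm i\sqrt\mu+\sqrt\gamma\,q_1+O(\gamma)$. Pairing the first-order terms with $(v,1)$ gives
$$2q_1\Big(\frac{7v^2}{16}+1\Big)=\frac{49}4v(1+v)-\kappa(7v^2+8)-\mu\Big(\frac{7v^2}{256}+\frac18\Big).$$
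The right side exceeds $6.86-0.92-4.36>0$. Hence $\operatorname{Re}p=\gamma q_1+O(\gamma^{3/2})>0$ for small $\gamma$, and Lemma 2 applies. ∎

## V. Conclusion

For lossless round-robin communication, $\kappa\le1$ and gains in the range of [1], stability on all networks of at most $N$ agents is governed by two conditions:
$$\beta\lesssim\frac{\kappa}{N^2},\qquad\gamma\lesssim\frac{\beta}{N\log\log N}.$$
They are sufficient with a small constant and, for large $N$, necessary with a large one. Under the sufficient conditions, the private states and the disagreement are eventually bounded independently of the measurements. The published gain conditions alone do not secure the bound on $y_i$ that is assumed in [1]. The best constants, the distance of the agreed value from the median, and the effect of lost messages are not addressed here.
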